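# Relay Diffusion: A Constant Number of Hops Suffices for Multi-hop Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention is cheap per step, but information may need many steps to cross the attention graph. Attention diffusion, as used in Diffuser, performs these steps inside one layer without reducing their number. We prove that a constant number of steps is always enough, at a small cost in edges. For all constants $\eta,\epsilon>0$, any diffusion with $m$ edges can be replaced by one with $O(m^{1+\eta})$ edges that reproduces every attention row to $\ell_1$ error $\epsilon$ in $K(\eta,\epsilon)$ steps. The original may be directed, cyclic or arbitrarily deep, and its teleport probability may be arbitrarily small. The replacement can be computed in time close to its size, and can be supported on one pattern fixed in advance. In particular, after preprocessing in $m^{1+\eta}\,\mathrm{polylog}(2/\alpha)$ time, personalized PageRank with teleport probability $\alpha$ can be sampled, to error $\epsilon$, from any vertex of a directed graph in constant expected time. The polynomial overhead cannot be removed: on expanders, $K$ steps require $m^{1+\Omega(1/K)}$ edges.

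## 1 Introduction

Sparse Transformers avoid the quadratic cost of self-attention by letting each token attend to few others (Child et al. 2019; Zaheer et al. 2020). Distant tokens then interact through paths. Diffuser (Feng et al. 2022) collects all such paths in one layer, replacing the sparse attention matrix $A$ by the personalized PageRank (PPR) matrix

$$\mathcal A=\sum_{t\ge0}\alpha(1-\alpha)^tA^t .$$

The aim is to obtain the long-range mixing of a deep model from a few sparse steps. This raises a general question: **can every token mixing that has a sparse multi-hop representation be carried out in a few sparse hops?** Three obstacles suggest that it cannot.

**Long walks.** Power iteration takes about $\alpha^{-1}\log(1/\epsilon)$ steps. This is constant for constant $\alpha$, but then almost all the attention stays within constant graph distance. Adding expander edges makes the walk mix faster, but also changes the matrix being computed.

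**Dense products.** Multiplying out $r$ steps of a degree-$D$ pattern can give degree $D^r$. With $m^{1+\eta}$ edges, this saves only a logarithmic factor in steps. Discarding small entries does not help, because together they may carry nearly all the mass.

**Directed edges.** Attention is asymmetric. For reachability in directed graphs, sparse shortcuts of small depth do not exist in general (Hesse 2003). Polynomial lower bounds are now known even when auxiliary vertices are allowed (Bernstein et al. 2026).

**Proposed work.** We show that the answer is nevertheless yes, for any fixed error in total variation. Our construction, *relay diffusion*, adds a hierarchy of auxiliary nodes, with fewer nodes and larger degrees at higher levels. Each node advances the walk as far as its degree allows. If this reveals much about the walk's destination, the node makes that move exactly. Otherwise a small sample of the move is accurate, and all nodes can draw their samples from one small set of higher-level relays. The entropy of the destination bounds both the number of moves and the total error.

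We prove that constantly many hops suffice (Theorem 3), that the construction can be made fast (Theorem 5), and that the sparse pattern can be fixed in advance (Theorem 6). We also prove that a polynomial edge overhead is necessary, already for PPR on an expander (Theorem 7). The upper bounds hold for all absorbing Markov chains.

## 2 Related Work

**Efficient Transformers.** Sparse Transformers are universal approximators when depth is unrestricted (Yun et al. 2020; Zaheer et al. 2020). Feng et al. (2022) bring attention diffusion from graph networks (Klicpera et al. 2019; Wang et al. 2021) to sequences. They justify it through expander mixing, which produces the uniform attention matrix in logarithmically many steps. We treat every matrix that a sparse diffusion can produce. Hardness results for computing attention from queries and keys (Alman and Song 2023; Haverbeck et al. 2026) concern a different problem, since our input is already a sparse network.

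**Diffusion on graphs.** Laplacian solvers evaluate diffusions in small, growing depth using signed arithmetic (Peng and Spielman 2014; Cohen et al. 2017). They do not yield attention matrices or fast samplers. Sparsifiers of random-walk polynomials (Cheng et al. 2015) control spectral error on undirected graphs, which does not control individual rows. Lofgren et al. (2016) sample PPR targets with a bidirectional index, and Łącki et al. (2020) generate batches of long walks in few parallel rounds. We know of no earlier constant-hop representation of size $m^{1+\eta}$ for general diffusions, even undirected ones.

**Shortcuts and hopsets.** For distances in undirected graphs, Cohen (2000) obtained polylogarithmically many hops and Elkin and Neiman (2016) obtained constantly many. Our hierarchy follows the principle of Thorup and Zwick (2006), as analyzed by Huang and Pettie (2019): either make progress or move to a sparser level. Their argument uses the symmetry of distances. The new step here is to measure progress by entropy and to charge sampling error against it, which needs no symmetry.

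**Borrowed tools.** Lemma 1 is a form of the push procedure (Andersen et al. 2006) and the divisible sandpile (Levine and Peres 2009). Lemma 2 is a soft-covering estimate in the tradition of Wyner (1975) and Han and Verdú (1993). Sampling with shared random ranks goes back to min-hashing (Broder 1997). The lower bound is a robust version of the counting used for bounded-depth monotone circuits (see Jukna and Sergeev 2013).

## 3 Relay Diffusion: Multi-hop Attention in Few Hops

### 3.1 Preliminaries

**Diffusion networks.** A *network* is a finite Markov chain whose states are *nodes* $W$ and absorbing *sinks* $J$. Some sink must be reachable from every node. Node $x$ has a transition vector $p_x$ with $d(x)$ nonzero entries, called its edges. The network has *size at most $m$* if it has at most $m$ edges and at most $m$ sinks.

Let $\nu_x$ be the distribution of the sink reached from $x$. For a sink $j$, this is the point mass $\mathbf 1_j$. Let $\nu_x^{(K)}$ be the part of $\nu_x$ absorbed within $K$ steps. We write $T$ for an upper bound on the expected absorption time from every node.

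Give sink $j$ a value vector $V_j$, and let $B$ and $C$ be the node-to-node and node-to-sink transition matrices. The recursion

$$Z_{(0)}=0,\qquad Z_{(t+1)}=BZ_{(t)}+CV \tag{1}$$

produces $\nu_x^{(K)}V$ at node $x$ after $K$ steps. Thus $\nu_x$ is the effective attention row of $x$.

**Examples.** PPR has $B=(1-\alpha)A$, $C=\alpha I$ and $T=1/\alpha$. A product of attention matrices is a network with one copy of the tokens per factor. Any linear circuit with nonnegative coefficients $c_{xy}$ becomes a network after row normalization. To see this, let $\sigma(x)$ be the value of gate $x$ on the all-ones input, discard gates with $\sigma(x)=0$, and put $p_x(y)=c_{xy}\sigma(y)/\sigma(x)$. This covers linear attention with positive features and recurrences with nonnegative gates.

**Definition 1.** A *$(K,\epsilon)$-emulator* of a network is a network with the same sinks, whose nodes include $W$, and whose absorption vectors satisfy

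$$\|\hat\nu_x^{(K)}-\nu_x\|_1\le\epsilon\qquad\text{for every }x\in W.$$

Its additional nodes are called *relays*.

Running (1) on an emulator for $K$ steps gives every output to error $\epsilon\max_j\|V_j\|$, in any norm and for all $V$ at once.

### 3.2 Spreading and Sampling

The first operation advances a walk without error, using a prescribed number of edges. Both lemmas in this subsection are proved in Appendix A.

**Lemma 1 (Spreading).** *For every node $w$ and every $b\ge1$, there is a probability vector $\mu$ on the states reachable from $w$ such that*

$$\sum_x\mu(x)\nu_x=\nu_w,\qquad |\operatorname{supp}\mu|\le b+1,\qquad \mu(x)\le\frac{2d(x)}b\quad(x\in W).$$

*It can be computed deterministically in $O(bT)$ operations.*

The second operation replaces $\mu$ by a sample. Its error depends on how much a draw from $\mu$ reveals about the sink. Let $H$ denote entropy in nats.

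**Lemma 2 (Sampling).** *Let $\nu=\sum_x\mu(x)\nu_x$ and $I=H(\nu)-\sum_x\mu(x)H(\nu_x)$. If $X_1,\dots,X_s$ are independent draws from $\mu$ and $s\ge e^4$, then*

$$\mathbb E\Big\|\frac1s\sum_{r=1}^s\nu_{X_r}-\nu\Big\|_1\le s^{-1/4}+\frac{8I}{\ln s}.$$

A whole walk reveals at most $\ln m$ nats about its sink. When $s$ is a small power of $m$, the factor $1/\ln s$ cancels this logarithm. This is why the number of hops will not depend on $m$.

### 3.3 Relay Pattern Design

Fix an integer $k$ with $2\le k\le\ln m$, and fix $0<\epsilon\le1$. For $0\le i\le k-2$, set

$$\kappa=\frac{12}\epsilon,\qquad R=1+64k\kappa,\qquad \delta_i=\frac{R^{\,i-k+2}}{2\kappa},$$

$$g=m^{1/k},\qquad L=10\ln m,\qquad s=\big\lceil(8/\delta_0)^4Lg\big\rceil,\qquad b_i=2sLg^{i+1}.$$

Here $\delta_i$ is the error tolerance and $b_i$ the edge budget at level $i$. Let $\mu_{w,i}$ be the vector given by Lemma 1 for $w$ and $b_i$.

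**Shared samples.** Draw independent rate-one exponential variables $\xi_{r,x}$ for $r\le s$ and all states $x$. Define

$$X_r^{w,i}=\arg\min_{x:\,\mu_{w,i}(x)>0}\frac{\xi_{r,x}}{\mu_{w,i}(x)},\qquad e_{w,i}=\Big\|\frac1s\sum_r\nu_{X_r^{w,i}}-\nu_w\Big\|_1 .$$

For fixed $(w,i)$, the $X_r^{w,i}$ are independent draws from $\mu_{w,i}$. Since $\mu_{w,i}$ is spread out, a node is likely to be drawn only if one of its variables is very small. Accordingly, put $S_0=W$ and

$$S_i=\Big\{x\in W:\ \min_r\xi_{r,x}\le\frac{d(x)}{sg^i}\Big\},\qquad 1\le i\le k-1 .$$

With high probability, every $X_r^{w,i}$ is a sink or lies in $S_{i+1}$.

**Transitions.** The new nodes are the pairs $(w,i)$ with $w\in S_i$. We identify $(w,0)$ with $w$, and read $(j,i)$ as $j$ when $j$ is a sink. Each node is assigned one of the following steps.

- *Sampled step*, allowed if $i\le k-2$ and $e_{w,i}\le\delta_i$. Move to $(X_r^{w,i},\,i+1)$ for a uniformly random $r$.
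- *Exact step*, allowed if $i\le k-2$ and $e_{w,i}>\delta_i/2$. Move to $(x,0)$ with probability $\mu_{w,i}(x)$.
- *Final step*, used if $i=k-1$. Move to sink $j$ with probability $\nu_w(j)$.

If two steps are allowed, either may be assigned. This slack lets an algorithm work with estimates of $e_{w,i}$.

Only sampled steps introduce error. A run of sampled steps ends at a sink or with an exact step at a higher level. Since the tolerances grow geometrically, the entropy removed by that exact step pays for the whole run.

## 4 Theoretical Expressive Power of Relay Diffusion

### 4.1 Constantly Many Hops Suffice

**Theorem 3.** *Let $2\le k\le\ln m$ be an integer, let $0<\epsilon\le1$, and put $K=\lceil(800k/\epsilon)^k\rceil$. Every network of size at most $m$ has a $(K,\epsilon)$-emulator with*

$$O\big(K^4m^{1+2/k}\log^3m\big)\ \text{edges}\quad\text{and}\quad O\big(m^{1-1/k}\log m\big)\ \text{relays}.$$

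*The implied constants are absolute. If $\nu_x(j)=0$, the emulator has no path from $x$ to $j$.*

The proof is in Appendix B. For fixed $\eta,\epsilon\in(0,1]$, the choice $k=\lceil3/\eta\rceil$ gives **$O(m^{1+\eta})$ edges and $O(1)$ hops**. No bound depends on $T$, on a spectral gap or on the range of the weights. The last assertion shows that causal masks are respected. For fixed $\epsilon$, taking $k$ near $\sqrt{\ln m/\ln\ln m}$ instead gives $m^{1+o(1)}$ edges and $m^{o(1)}$ hops.

By the triangle inequality, the theorem also limits what long diffusions can contribute to approximating full attention.

**Corollary 4.** *Fix $\beta\ge1$ and $\eta,\epsilon\in(0,1]$. Suppose that an $n\times n$ attention matrix is approximated, to $\ell_1$ error $\epsilon$ in every row, by a network with $n^\beta$ edges and any number of hops. Then it is approximated to error $2\epsilon$ with $O(n^{\beta+\eta})$ edges and $O(1)$ hops.*

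### 4.2 Fast Construction

We count real arithmetic operations and draws from standard distributions at unit cost.

**Theorem 5.** *Fix $\eta,\epsilon\in(0,1]$. Given a network of size at most $m$ and the bound $T$, a randomized algorithm finds, with high probability, an $(O(1),\epsilon)$-emulator with $O(m^{1+\eta})$ edges in time*

$$O\big(m^{1+\eta}\log^{O(1)}(2T)\big).$$

*Afterwards, for any node $x$, independent samples from a distribution within $\epsilon$ of $\nu_x$ in $\ell_1$ can be drawn in $O(1)$ expected time each.*

The proof is in Appendix C. For PPR, simulating one walk takes $1/\alpha$ expected steps. Theorem 5 makes the cost per sample constant, for all starting vertices and any number of samples.

### 4.3 A Predefined Pattern

The edges in Theorem 3 depend on the attention weights, whereas sparse Transformers usually fix their pattern beforehand. With more relays, this dependence can be removed (Appendix D).

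**Theorem 6.** *Fix $\eta,\epsilon\in(0,1]$. For every $m$ there is a directed graph $U_m$ with $O(m^{1+\eta})$ edges, $m$ designated nodes and $m$ designated sinks, with the following property. Every network of size at most $m$ on the designated vertices has an $(O(1),\epsilon)$-emulator whose graph is a subgraph of $U_m$.*

### 4.4 Expanders Require the Extra Edges

**Theorem 7.** *Fix an integer $K\ge1$ and $0<\epsilon\le1/10$. For infinitely many $m$ there is a PPR network with $m$ edges for which every $(K,\epsilon)$-emulator has more than*

$$m^{1+(1-9\epsilon)/K}$$

*edges. The network uses uniform attention on a constant-degree expander, with $\alpha=\Theta(1/\log m)$.*

The proof is in Appendix E. It allows arbitrary relays and cycles. Thus constantly many hops are possible with $O(m^{1+\eta})$ edges for every $\eta>0$, and are impossible in general with $m^{1+o(1)}$ edges.

## 5 Conclusion

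Every sparse attention diffusion, however long, can be approximated row by row with constantly many hops and an arbitrarily small polynomial increase in edges. Some polynomial increase is necessary.

The result concerns the mixing of values once the attention weights are given. It does not collapse nonlinear layers, and the new weights come from an algorithm rather than from query–key products. The constants are large, and we make no empirical claim. For fixed small $\epsilon$, the optimal number of hops lies between $\Omega(1/\eta)$ and $\exp(O(\eta^{-1}\log(2/\eta)))$. Closing this gap remains open.

# Appendix

## A Spreading and Sampling Analysis

**Proof of Lemma 1.** Start with $\mu=\mathbf 1_w$. While some node $x$ has $\mu(x)>2d(x)/b$, *fire* it:

$$\mu\leftarrow\mu+a\,(p_x-\mathbf 1_x),\qquad a=\mu(x)-d(x)/b .$$

Eligible nodes are kept in a queue. Firing keeps $\mu$ a probability vector. It also preserves $\sum_y\mu(y)\nu_y$, because $\nu_x=\sum_yp_x(y)\nu_y$.

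A node that has fired keeps mass at least $d(x)/b$ from then on. The degrees of the fired nodes therefore sum to at most $b$. Every state in the support is $w$ or an out-neighbor of a fired node, so the support has at most $b+1$ states.

Let $T_y$ be the expected absorption time from $y$. The nonnegative quantity $\sum_y\mu(y)T_y$ starts at $T_w\le T$. Firing $x$ lowers it by $a>d(x)/b$ and costs $O(d(x))$. Hence the process stops after $O(bT)$ operations, and then the bound on $\mu(x)$ holds. ∎

**Proof of Lemma 2.** Restrict to $x\in\operatorname{supp}\mu$ and $j\in\operatorname{supp}\nu$. Write $\nu_x=\nu_x^-+\nu_x^+$, where $\nu_x^+$ keeps the coordinates with $\nu_x(j)>\sqrt s\,\nu(j)$. With $\varphi(u)=u\ln u-u+1\ge0$, we have

$$I=\sum_x\mu(x)\,\mathrm{KL}(\nu_x\|\nu)=\sum_{x,j}\mu(x)\,\nu(j)\,\varphi\Big(\frac{\nu_x(j)}{\nu(j)}\Big).$$

For $u>\sqrt s$, we have $\varphi(u)\ge u(\tfrac12\ln s-1)\ge\tfrac14u\ln s$. So a draw $X$ from $\mu$ satisfies $\mathbb E\|\nu_X^+\|_1\le4I/\ln s$. By the triangle inequality, the sample average of $\nu_X^+$ has expected $\ell_1$ distance at most $8I/\ln s$ from its mean.

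For the other part, $\mathbb E\,\nu_X^-(j)^2\le\sqrt s\,\nu(j)^2$. The sample average of $\nu_X^-(j)$ thus has standard deviation at most $s^{-1/4}\nu(j)$. Summing over $j$ gives the term $s^{-1/4}$. ∎

## B Proof of Theorem 3

We use one potential function to bound both time and error.

**Lemma 8.** *Consider a finite Markov chain with absorbing sinks $J$. Label each state $u$ with a distribution $\lambda_u$ on $J$, with $\lambda_j=\mathbf 1_j$ for sinks. Let $\Phi$ be a function on states with values in an interval of length $\Lambda$. For a non-sink $u$ with random successor $u'$, define*

$$\operatorname{drop}(u)=\Phi(u)-\mathbb E\Phi(u'),\qquad \operatorname{def}(u)=\|\lambda_u-\mathbb E\lambda_{u'}\|_1 .$$

*Suppose that $\operatorname{drop}(u)\ge\max\{a,\ c\operatorname{def}(u)\}$ for every non-sink $u$, where $a,c>0$. Then, from every $u$, the expected absorption time is at most $\Lambda/a$, and the absorption distribution is within $\Lambda/c$ of $\lambda_u$ in $\ell_1$.*

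**Proof.** Let $U_t$ be the chain started at $u$, and let $\tau$ be its absorption time. For every $N$,

$$\mathbb E\sum_{t<\min(\tau,N)}\operatorname{drop}(U_t)=\Phi(u)-\mathbb E\Phi(U_N)\le\Lambda .$$

This gives $\mathbb E\tau\le\Lambda/a$. Telescoping the labels in the same way gives

$$\|\lambda_u-\mathbb E\lambda_{U_N}\|_1\le\mathbb E\sum_{t<\min(\tau,N)}\operatorname{def}(U_t)\le\Lambda/c .$$

As $N\to\infty$, the vector $\mathbb E\lambda_{U_N}$ converges to the absorption distribution. ∎

We now take the parameters of Section 3.3. They satisfy

$$R^k\le K,\qquad 8/\delta_0\le R^{k-1},\qquad s\le2R^{4k-4}Lg. \tag{2}$$

If $s>m$, join every node $x$ directly to the sinks with weights $\nu_x$. This uses at most $m^2\le sm$ edges and proves the theorem. So assume $s\le m$. Define

$$h(x)=\frac{H(\nu_x)}{\ln m}\in[0,1],\qquad I_{w,i}=h(w)-\sum_x\mu_{w,i}(x)h(x).$$

Concavity of entropy gives $I_{w,i}\ge0$.

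### Step 1: The random choices

We claim that, with probability at least $1-4m^{-7}$, the following hold for all relevant $w,i,r$.

- **(a)** $X_r^{w,i}\in S_{i+1}\cup J$.
- **(b)** $|S_i|\le2Lm/g^i$.
- **(c)** $e_{w,i}\le\delta_0/4+8kI_{w,i}$.
- **(d)** $\frac1s\sum_rh(X_r^{w,i})\le h(w)+\delta_0/8$.

There are at most $4m^3$ conditions, so it suffices to show that each fails with probability at most $e^{-L}=m^{-10}$.

For (a), the minimum defining $X_r^{w,i}$ is a rate-one exponential variable. It is at most $L$ except with probability $e^{-L}$. If it is at most $L$ and is attained at a node $x$, then

$$\xi_{r,x}\le L\,\mu_{w,i}(x)\le\frac{2Ld(x)}{b_i}=\frac{d(x)}{sg^{i+1}},$$

so $x\in S_{i+1}$.

Condition (b) is immediate for $i=0$. For $i\ge1$, nodes enter $S_i$ independently, with probabilities at most $d(x)/g^i$. Hence $\mathbb E\exp|S_i|\le\exp(2m/g^i)$. By Markov's inequality, $|S_i|\le2m/g^i+L\le2Lm/g^i$ except with probability $e^{-L}$.

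For (c), Lemma 2 and $\ln s\ge(\ln m)/k$ give $\mathbb Ee_{w,i}\le\delta_0/8+8kI_{w,i}$. Changing one sample changes $e_{w,i}$ by at most $2/s$. By McDiarmid's inequality, $e_{w,i}$ exceeds its mean by more than $\sqrt{2L/s}$ with probability at most $e^{-L}$. Our choice of $s$ gives $\sqrt{2L/s}\le\delta_0/8$.

For (d), each $h(X_r^{w,i})$ lies in $[0,1]$ and has mean at most $h(w)$. Apply Hoeffding's inequality with deviation $\sqrt{L/(2s)}\le\delta_0/8$.

Fix an outcome satisfying (a)–(d). By (a), all transitions are well defined.

### Step 2: Size

A node at level $i\le k-2$ has at most $\max(s,b_i+1)\le3sLg^{i+1}$ edges. By (b), that level has at most $6sL^2gm$ edges. The top level has at most $2Lg$ nodes, each with at most $m$ edges. By (2) and $k\le R$, the total is at most

$$6ksL^2gm=O\big(K^4m^{1+2/k}\log^3m\big).$$

Since $g\ge e$, the number of relays is $\sum_{i\ge1}|S_i|\le4Lm/g$. Every transition follows a path of the original network, possibly of length zero. This proves the last assertion of the theorem.

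### Step 3: Hops and error

Label $(w,i)$ with $\nu_w$, and define

$$\Phi(w,i)=h(w)-\kappa\sum_{l<i}\delta_l\quad(w\in W),\qquad \Phi(j)=-2\quad(j\in J).$$

We have $\kappa\sum_{l\le k-2}\delta_l\le1$, so $\Phi$ takes values in $[-2,1]$. For the same reason, $\Phi(x,i)\le h(x)-\kappa\sum_{l<i}\delta_l$ holds for sinks $x$ as well.

*Sampled step.* The defect is $e_{w,i}\le\delta_i$. By (d), the drop is at least $\kappa\delta_i-\delta_0/8\ge\kappa\delta_i/2$.

*Exact step.* The defect is zero by Lemma 1. Since $e_{w,i}>\delta_i/2$, condition (c) gives $I_{w,i}\ge\delta_i/(32k)$. The drop is therefore at least

$$I_{w,i}-\kappa\sum_{l<i}\delta_l\ \ge\ \frac{\delta_i}{32k}-\frac{\kappa\delta_i}{R-1}\ =\ \frac{\delta_i}{64k}.$$

*Final step.* The defect is zero and the drop is at least $1$.

Lemma 8 applies with $\Lambda=3$, $a=\delta_0/(64k)$ and $c=\kappa/2$. The absorption distribution from $(w,0)$ is within $6/\kappa=\epsilon/2$ of $\nu_w$. The expected absorption time is at most

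$$192k/\delta_0=384k\kappa R^{k-2}\le6R^{k-1}.$$

By Markov's inequality, the mass not absorbed after $K\ge R^k$ steps is at most $6/R\le\epsilon/2$. Adding the two errors proves the theorem. ∎

## C Proof of Theorem 5

Throughout, $k$ and $\epsilon$ are constants and $m$ is large. The notation $\tilde O$ hides powers of $\log m$ that may depend on $k$. We first implement Section 3.3 in time proportional to $T$, and then show how to make $T$ polylogarithmic.

### Step 1: Construction in time $\tilde O(m^{1+3/k}T)$

Here $s=\tilde O(g)\le m$. Draw the variables $\xi_{r,x}$ and form the sets $S_i$. For each $w\in S_i$ with $i\le k-2$, computing $\mu_{w,i}$ and its samples costs $O(b_iT+b_is)$. By (b), the total is $\tilde O(m^{1+3/k}T)$.

To estimate $e_{w,i}$, we use a Cauchy sketch (Indyk 2006). Let $Y$ have $|J|$ rows and $O(\log m)$ columns of independent standard Cauchy variables. For any fixed $v$, the median absolute coordinate of $vY$ lies between $0.8\|v\|_1$ and $1.2\|v\|_1$ with probability at least $1-m^{-10}$.

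With high probability, the entries of $Y$ are polynomially bounded. The unabsorbed mass of a walk at least halves every $\lceil2T\rceil$ steps. So $O(T\log m)$ iterations of (1) with $V=Y$ give all vectors $\nu_xY$ to additive error $1/m$. From these, form the sketch of $\frac1s\sum_r\nu_{X_r^{w,i}}-\nu_w$. Assign the sampled step if the estimate is at most $0.7\delta_i$, and the exact step otherwise. Since $\delta_i$ is a constant, the assigned step is allowed.

Compute each of the $\tilde O(g)$ top rows to $\ell_1$ error $1/m$ by propagating its walk for $O(T\log m)$ steps and normalizing. These rows have defect at most $1/m$ and drop at least $1$, so Step 3 of Appendix B is unchanged.

### Step 2: Covering the nodes by sets with similar rows

We use the solver of Ahmadinejad et al. (2019, Theorems 2 and 5). Let $M=I-B'$, where $B'\ge0$ has spectral radius below one. Suppose that $M$ has at most $v$ nonzero entries and that $\|M^{-1}\|_1,\|M^{-1}\|_\infty\le\Gamma$. Given $y$, their randomized algorithm finds $z$ with $\|Mz-y\|_2\le\theta\|y\|_2$ in time $v^{1+o(1)}\log^{O(1)}(\Gamma/\theta)$. The residual can be checked, so repetition makes the failure probability polynomially small in $m$.

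For principal submatrices of $B$ and their transposes, we may take $\Gamma=mT$. We can therefore solve these systems to any inverse-polynomial accuracy in $m$.

Write $\rho(x,y)=\|\nu_x-\nu_y\|_1\le2$. The next lemma gives a sparse cover, in the sense of Awerbuch and Peleg (1990), for this distance.

**Lemma 9.** *There is $\ell=O(\log^3m)$, with $\ell\ge1$, such that the following holds whenever $(\log m)^{-O(1)}\le r\le1$. In time $m^{1+o(1)}\log^{O(1)}(2T)$, we can find with high probability a family of subsets of $W$ such that:*

1. *each set has $\rho$-diameter at most $\ell r$;*
2. *each node lies in $O(\log m)$ sets;*
3. *each node $x$ has a designated set containing all nodes $y$ with $\rho(x,y)\le r$.*

**Proof.** Take $N=O(r^{-2}\log m)$ independent standard Cauchy vectors $Y_l\in\mathbb R^J$. Solving $(I-B)z=CY_l$ gives $\langle\nu_x,Y_l\rangle$ for all $x$. Form the random features (Rahimi and Recht 2007)

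$$u_x=N^{-1/2}\big(\cos\langle\nu_x,Y_l\rangle,\ \sin\langle\nu_x,Y_l\rangle\big)_{l\le N}.$$

Then $\|u_x-u_y\|_2^2$ is an average of independent variables in $[0,4]$. Its mean is $2(1-e^{-\rho(x,y)})$, which lies between $0.8\rho(x,y)$ and $2\rho(x,y)$. By Hoeffding's inequality, all these averages are within $r/2$ of their means with high probability. Solver errors contribute less than a further $r/2$.

A Johnson–Lindenstrauss projection to $q=O(\log m)$ dimensions preserves all squared distances within a factor of two. The projected points satisfy

$$0.4\rho(x,y)-r/2\le\|z_x-z_y\|_2^2\le4\rho(x,y)+2r .$$

Partition them by a uniformly shifted grid of side $12q\sqrt r$. By the left inequality, each cell has $\rho$-diameter $O(q^3r)$. With probability at least $1/2$, the point $z_x$ is more than $3\sqrt r$ from every wall of its cell. In that case, the right inequality places every node $y$ with $\rho(x,y)\le r$ in the same cell. Take $O(\log m)$ independent grids, and designate such a cell for each $x$. ∎

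### Step 3: Reducing the absorption time

**Lemma 10.** *In time $m^{1+1/k+o(1)}\log^{O(1)}(2T)$, we can find with high probability a network with the same sinks, whose nodes include $W$, with $\tilde O(m^{1+1/k})$ edges and expected absorption time $\tilde O(1)$. Its absorption distribution from each $x\in W$ is within $\epsilon$ of $\nu_x$.*

**Proof.** Set $r_k=1$ and $r_i=\epsilon r_{i+1}^2/(16\ell\ln m)$ for $0\le i<k$. Each radius is at least $(\log m)^{-O(1)}$. Apply Lemma 9 at each radius $r_i$, and let $Q_i(x)$ be the set designated for $x$.

Write $\operatorname{vol}Q=\sum_{x\in Q}d(x)$. These volumes lie in $[1,m]$, so each $x$ has an index $i<k$ with

$$\operatorname{vol}Q_{i+1}(x)\le g\operatorname{vol}Q_i(x).$$

Choose such an $i$, and say that $x$ *selects* the pair $(i,Q_i(x))$.

For each selected pair $(i,Q)$, create a relay and pick one node $x^*$ that selected it. Every node moves with probability one to the relay it selected. The relay moves to the state $X$ at which the original walk from $x^*$ first leaves $Q_{i+1}(x^*)$.

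The law of $X$ has at most $\operatorname{vol}Q_{i+1}(x^*)\le g\operatorname{vol}Q$ atoms. It is obtained from the expected numbers of visits within $Q_{i+1}(x^*)$. These solve one transposed principal subsystem of $I-B$, with $O(g\operatorname{vol}Q)$ nonzero entries. We compute the law to $\ell_1$ error $1/m$, clipping and normalizing so that it is a probability vector. By Lemma 9, the volumes of all sets $Q$ sum to $O(m\log m)$. This gives the size and time bounds.

For the error, regard the two moves from $x$ through its relay as one step. Apply Lemma 8 with labels $\nu_x$, with $\Phi(x)=H(\nu_x)$ on nodes and with $\Phi=-1$ on sinks. We may take $\Lambda=2\ln m$.

We have $\mathbb E\nu_X=\nu_{x^*}$ and $\rho(x,x^*)\le\ell r_i$. The defect is therefore at most

$$\ell r_i+\frac1m\le2\ell r_i=\frac{\epsilon r_{i+1}^2}{8\ln m}.$$

The exit state $X$ is a sink or satisfies $\rho(x^*,X)>r_{i+1}$. By Pinsker's inequality,

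$$\Phi(x^*)-\mathbb E\Phi(X)=\mathbb E\,\mathrm{KL}(\nu_X\|\nu_{x^*})+\Pr[X\in J]\ge r_{i+1}^2/2 .$$

Two distributions on at most $m$ points at $\ell_1$ distance at most $\sigma\le1/2$ differ in entropy by at most $\sigma\ln(m/\sigma)$ (Cover and Thomas 2006, Theorem 17.3.3). Taking $\sigma=\ell r_i\ge1/m$ gives

$$|\Phi(x)-\Phi(x^*)|\le2\ell r_i\ln m\le r_{i+1}^2/8 .$$

The numerical error changes the drop by at most $2(\ln m)/m$. So the drop at $x$ is at least $r_{i+1}^2/4$. Lemma 8 with $a=r_1^2/4$ and $c=2(\ln m)/\epsilon$ now gives error at most $\epsilon$ and expected absorption time $\tilde O(1)$. ∎

To prove Theorem 5, take $k=\lceil6/\eta\rceil$. Apply Lemma 10 and then Step 1, each with error $\epsilon/2$. The size and time bounds follow from $(1+1/k)(1+3/k)<1+\eta$. Store an alias table for each transition vector, so that one step takes constant time. By Step 3 of Appendix B, a walk run until absorption takes $O(1)$ expected steps and has the required distribution. ∎

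## D Proof of Theorem 6

A *generalized connector* is an acyclic graph with $N$ inputs and $N$ outputs and the following property. For every map $f$ from a subset of the outputs to the inputs, there are vertex-disjoint directed trees joining each input $u$ to the outputs in $f^{-1}(u)$. For every fixed $q$, such graphs exist with depth at most $q$ and $O(N^{1+1/q}\log N)$ edges (Feldman et al. 1988).

By Theorem 3, every network of size at most $m$ has a $(K,\epsilon/2)$-emulator with $K=O(1)$ and $O(m^{1+\eta/3})$ edges. Choose $N=O(m^{1+\eta/3})$ exceeding this edge bound by $2m$, and let $q=\lceil3/\eta\rceil$.

The graph $U_m$ has $N$ *state vertices*, including the designated nodes and sinks, and $N$ *slots*. One connector leads from the state vertices to the slots. A second, reversed connector leads back. Edges leaving sinks are deleted. Since $(1+\eta/3)^2<1+\eta$, there are $O(m^{1+\eta})$ edges.

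Given an emulator, place its relays on undesignated state vertices and give each of its edges a separate slot. In the first connector, join each node to the slots of its outgoing edges. At each branching of its tree, divide probability in proportion to the total weight of the slots below. In the reversed connector, route each used slot to the head of its edge with probability one. The trees are disjoint, so these weights are consistent. Discard all unused vertices and edges.

One emulator step now takes at most $2q$ steps. Within $2qK$ steps, the new network absorbs all the mass that the emulator absorbs within $K$ steps, and at most $\epsilon/2$ more. It is therefore a $(2qK,\epsilon)$-emulator. ∎

## E Proof of Theorem 7

Put $\gamma=\epsilon/(10K)$, and fix an even degree $D\ge3^{1/\gamma}$. For all large $n$, there is a $D$-regular graph on $n$ vertices whose walk matrix satisfies $\|A-\frac1n\mathbf 1\mathbf 1^{\top}\|_2\le3/\sqrt D$ (Friedman 2008). Set

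$$t=\lfloor(1-\gamma)\log_Dn\rfloor,\qquad\alpha=1/t .$$

The PPR network has $m=\Theta(n)$ edges. Suppose that it has a $(K,\epsilon)$-emulator with $E\le m^{1+(1-9\epsilon)/K}$ edges. Run the emulator from a uniformly random token $X_0$, letting sinks loop, to obtain $X_0,\dots,X_K$. Let $\hat\pi(i,j)=\Pr[X_0=i,\,X_K=j]$ for tokens $i$ and sinks $j$. We will find a set of pairs that has substantial PPR mass and almost no mass under $\hat\pi$.

### Step 1: Expansion at one walk length

Fix an integer $l\in[(1-8\epsilon)t,\,t]$. Let $M=D^l$, and let $\mathcal H_l$ be the support of $A^l$. Then

$$n^{1-8\epsilon-\gamma}/D\le M\le n^{1-\gamma},\qquad 3^l\le n^\gamma .$$

Every nonzero entry of $A^l$ is at least $1/M$. So, for nonnegative vectors $f,f'$ of total mass at most one,

$$\sum_{(i,j)\in\mathcal H_l}f(i)f'(j)\ \le\ Mf^{\top}A^lf'\ \le\ n^{-\gamma}+n^\gamma\sqrt{M\|f\|_\infty\|f'\|_\infty}. \tag{3}$$

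### Step 2: The emulator serves few pairs in $\mathcal H_l$

For a state $u$ with $\Pr[X_r=u]>0$, define

$$f_{r,u}(i)=\Pr[X_0=i\mid X_r=u],\qquad f'_{r,u}(j)=\Pr[X_K=j\mid X_r=u].$$

When $X_K$ is a sink, put $a_r=f_{r,X_r}(X_0)$ and $a'_r=f'_{r,X_r}(X_K)$. Then $a_0=a'_K=1$. With $\tau=1/(Mn^{4\gamma})$, we claim that

$$\Pr\big[(X_0,X_K)\in\mathcal H_l\ \text{ and }\ a_ra'_r\le\tau\big]=O(n^{-\gamma}\log n). \tag{4}$$

Condition on $X_r=u$, which makes $X_0$ and $X_K$ independent. Tokens with $f_{r,u}(i)\le n^{-2}$ have total mass at most $1/n$. Divide the others into $O(\log n)$ classes on which $2^{-p-1}<f_{r,u}(i)\le2^{-p}$. In class $p$, the event requires $f'_{r,u}(X_K)\le2^{p+1}\tau$. Applying (3) to the two restricted vectors bounds the contribution of this class by $3n^{-\gamma}$. This proves (4).

If $a_ra'_r>\tau$ for all $1\le r\le K-1$, then

$$\prod_{r=0}^{K-1}a_ra'_{r+1}=\prod_{r=1}^{K-1}a_ra'_r\ge\tau^{K-1}.$$

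Hence $a_ra'_{r+1}\ge\tau^{1-1/K}$ for some $r<K$.

Let $F_l$ consist of all pairs $(i,j)$ such that $f_{r,u}(i)f'_{r+1,v}(j)\ge\tau^{1-1/K}$ for some $r<K$ and some edge or sink loop $(u,v)$ that can be traversed at time $r$. For each choice of $r,u,v$, these products sum to at most one. We conclude that

$$|F_l|\le K(E+n)M^{1-1/K}n^{4\gamma},\qquad \hat\pi(\mathcal H_l\setminus F_l)=O(n^{-\gamma}\log n).$$

### Step 3: These pairs carry little of the true mass

The distribution $\pi_l=A^l/n$ is supported on $\mathcal H_l$. The eigenvalue bound gives

$$\sum_{i,j}\pi_l(i,j)^2\le\frac{1+n9^l/M}{n^2}\le\frac{2n^{2\gamma}}{nM}.$$

By Cauchy–Schwarz and the assumed bound on $E$,

$$\pi_l(F_l)^2\le\frac{2K(E+n)\,n^{6\gamma}}{nM^{1/K}}=O\big(n^{7\gamma-\epsilon/K}\big)=O(n^{-3\gamma}).$$

Let $G$ be the union of the sets $\mathcal H_l\setminus F_l$ over all integers $l\in[(1-8\epsilon)t,\,t]$. There are $O(\log n)$ such integers, so $\hat\pi(G)=o(1)$. On the other hand, $\pi_l(G)=1-o(1)$ uniformly in $l$.

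There are at least $8\epsilon t$ values of $l$, and each has PPR coefficient $\alpha(1-\alpha)^l\ge1/(4t)$. So $\mathcal A/n$ gives $G$ mass at least $2\epsilon-o(1)$. The average row error of the emulator is therefore at least $2\epsilon-o(1)$. This exceeds $\epsilon$ for large $n$, a contradiction. ∎
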